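# Hands-Off Control by Continuous Static Feedback: An Odd-Number Law for the Worst-Case Sparsity Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagahara, Quevedo and Nešić obtained hands-off control under disturbances from a self-triggered algorithm. We determine when such an algorithm can be replaced, near an equilibrium, by a continuous static feedback $u=k(x)$, and at what cost. The plant is control-affine, with a nonsingular, stabilizable, non-Hurwitz linearization. Disturbances are bounded by a small $\delta$, and the state must return to a ball of radius $\Gamma\delta$, with $\Gamma$ fixed and large. The sparsity rate is taken in the worst case over disturbances and initial states in the ball. If the number of open right half-plane poles is odd, every such feedback has rate $1$. If it is even, the best rate with a large Lipschitz constant $L$ is of order $\delta+(\log L)/L$, and a dead zone with a serrated boundary attains this order. One controller state removes the parity obstruction. For reachable single-input linear plants with matched disturbances, we also find the exact limit on accuracy: the rate is $1$ for $\Gamma\le\|A^{-1}b\|$, and in the even case the above order is attained for every larger $\Gamma$.

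## I. Introduction

Engines, thrusters and radio links save the most when they are switched off completely. This motivates *hands-off control* [1], which measures effort by the *sparsity rate*, the fraction of time during which the control is nonzero.

The sparsest control is hard to express as a function of the state. To cope with disturbances, [1, Sec. VI] therefore uses a self-triggered algorithm, which samples the state, computes an open-loop control, and plays it until the next sample. For single-input linear plants, and under a condition on the disturbance bound, this gives practical stability with a prescribed sparsity rate. The algorithm needs a timer and a memory. We ask whether its two guarantees can be obtained from a continuous law $u=k(x)$, which needs neither.

Later work has characterized $L^0$-optimal controls [2], treated model uncertainty [3], and studied receding horizons in discrete time [4]; see [5] for a survey. Sparse optimal feedback maps have been derived by dynamic programming [6], [7], but they are time-dependent and discontinuous. Off phases have also been built into discontinuous sliding-mode controllers [8]. We know of no earlier lower bound, and no earlier guarantee, for the sparsity rate of a continuous static feedback under disturbances.

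We consider control-affine plants whose linearization $(A,B)$ is stabilizable, with $A$ nonsingular and not Hurwitz. Let $\nu$ be the number of eigenvalues of $A$ with positive real part. Let $\rho(\delta,h,L)$ be the best worst-case sparsity rate of an $L$-Lipschitz feedback that achieves accuracy $h$ under disturbances of size $\delta$. For fixed large $\Gamma$, small $\delta$ and large $L$, we prove
$$
\rho(\delta,\Gamma\delta,L)=1\quad(\nu\text{ odd}),\qquad
\rho(\delta,\Gamma\delta,L)\asymp\delta+\frac{\log L}{L}\quad(\nu\text{ even}).
$$
In this sense an inverted pendulum cannot be balanced hands-off by continuous static feedback, whereas a double inverted pendulum can. In the even case, enough gain gives the rate $O(\delta)$. At comparable accuracy, the stability theorem of [1] certifies no rate below order $\delta^{1/n}$ for $n$ states.

For single-input linear plants with matched disturbances, we also examine the tradeoff between sparsity and accuracy noted in [1]. Under continuous static feedback it has a sharp threshold at the static gain $\|A^{-1}b\|$.

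The impossibility result uses the degree of a dissipative vector field, which goes back to Krasnosel'skii [9] and is a standard source of obstructions to stabilization [10], [11]. Its closest relative is the *odd-number limitation* of delayed and other noninvasive feedback [12], [13]. The remedy of adding an unstable controller pole comes from that literature [14]. Parity also appears in counts of equilibria under saturated linear feedback [15]. These works do not concern the time for which the control vanishes. The main contribution here is the converse, by a serrated dead zone, together with the matching bounds on rate and accuracy.

Section II collects preliminaries, and Section III states the problem. Section IV proves the lower bounds. Section V constructs the feedback and derives the odd-number law. Section VI treats the accuracy threshold. Examples and conclusions follow in Sections VII and VIII.

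## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and put $\Omega_h\triangleq\{x\in\mathbb R^n:\|x\|<h\}$. The distance from $t\in\mathbb R$ to the nearest integer is $\langle t\rangle$. Positive constants $c,C$ may change from line to line. Differential inequalities hold almost everywhere.

With $m_L$ denoting Lebesgue measure, the *sparsity rate* of a signal $u$ is
$$
R_\infty(u)\triangleq\limsup_{T\to\infty}\frac1T\,m_L\{t\in[0,T]:u(t)\ne0\}.
$$
In [1] the closure of this set is measured. Our upper bounds are proved for a closed superset, so the results hold under both conventions.

We use two standard tools. First, a locally Lipschitz map on a Euclidean space has derivative zero at almost every point of its zero set [16]. Second, the Brouwer degree $\deg(F,\Omega)$ is invariant under excision and under homotopies without zeros on $\partial\Omega$. A nonzero degree forces a zero, and a nondegenerate zero $\bar x$ of a $C^1$ map contributes $\operatorname{sgn}\det F'(\bar x)$. The next lemma is classical [9].

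**Lemma 1.** *Let $F$ be locally Lipschitz. Suppose that, for some $T>0$, every solution of $\dot x=F(x)$ with $\|x(0)\|\le h$ exists on $[0,\infty)$ and lies in $\Omega_h$ for all $t\ge T$. Then $\deg(-F,\Omega_h)=1$.*

*Proof.* Let $\Phi_t$ be the flow. No point of $\partial\Omega_h$ is fixed by any $\Phi_t$ with $t>0$, since it would return to $\partial\Omega_h$ at arbitrarily late times. Hence $(x-\Phi_t(x))/t$, for $0<t\le T$, extended by $-F(x)$ at $t=0$, is a homotopy without boundary zeros. So is $x-\theta\Phi_T(x)$, for $0\le\theta\le1$, which contains the identity. ∎

## III. Static Hands-Off Control Problem

Consider the plant
$$
\dot x=f(x)+G(x)u+d(t),\qquad x\in\mathbb R^n,\quad u\in[-1,1]^m,\tag{1}
$$
where $f$ and $G$ are $C^1$ and $f(0)=0$. Put $A\triangleq f'(0)$ and $B\triangleq G(0)$. Our standing assumptions are:

1. $(A,B)$ is stabilizable;
2. $A$ is nonsingular.

Let $\nu$ count, with algebraic multiplicity, the eigenvalues of $A$ with positive real part. Then $\operatorname{sgn}\det(-A)=(-1)^\nu$.

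A *disturbance* is a measurable function $d$ with values in a set $D_\delta$, where $\delta>0$. We use two models.

- **Model (U).** The plant is (1), and $D_\delta=\{d:\|d\|\le\delta\}$. This includes the setting of [1, Sec. VI].
- **Model (M).** The plant is $\dot x=Ax+bu+d$ with $m=1$ and $(A,b)$ reachable, and $D_\delta=\{bw:|w|\le\delta\}$.

**Definition 2 (Practical stabilization).** A continuous map $k:\mathbb R^n\to[-1,1]^m$ is *$(\delta,h)$-stabilizing* if there is $T>0$ with the following property. For every disturbance, every maximal solution of (1) with $u=k(x)$ and $\|x(0)\|\le h$ exists on $[0,\infty)$ and lies in $\Omega_h$ for all $t\ge T$. The *worst-case sparsity rate* $\bar R(k)$ is the supremum of $R_\infty(u)$ over these solutions.

**Problem 3 (Static hands-off control).** Determine
$$
\rho(\delta,h,L)\triangleq\inf\{\bar R(k):k\text{ is }(\delta,h)\text{-stabilizing and }L\text{-Lipschitz}\},
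$$
where $\inf\emptyset=1$.

**Remark 4.** Stabilization itself presents no difficulty. For either parity, a saturated stabilizing linear feedback is $(\delta,h)$-stabilizing when $h$ and $\delta/h$ are small. Note also that lower bounds on $\bar R(k)$ concern the worst initial state in the ball. They do not assert that every initial state is bad.

## IV. Lower Bounds

The results of this section hold in both models.

### A. The Parity Obstruction

**Lemma 5.** *Let $k$ be $(\delta,h)$-stabilizing and put $F=f+Gk$. Then $\deg(-F-d,\Omega_h)=1$ for every constant $d\in D_\delta$.*

*Proof.* A zero of $F+d$ on $\partial\Omega_h$ would be a constant solution violating Definition 2. Thus
$$
0\notin F(x)+D_\delta\qquad(x\in\partial\Omega_h).\tag{2}
$$
By a partition of unity, choose a locally Lipschitz $\tilde k$ with $\|\tilde k(x)-k(x)\|\le\delta/(1+\|G(x)\|)$. Then $\tilde F=f+G\tilde k$ satisfies $\tilde F(x)\in F(x)+D_\delta$ for all $x$. Every solution of $\dot x=\tilde F(x)$ is therefore a closed-loop solution for some disturbance, and Lemma 1 gives $\deg(-\tilde F,\Omega_h)=1$. Since $D_\delta$ is convex, (2) shows that the straight homotopy from $\tilde F$ to $F+d$ has no boundary zeros. ∎

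So every constant disturbance produces an equilibrium in $\Omega_h$. Call $d\in D_\delta$ *active* if it produces one at which $k\neq0$. The solution resting there has sparsity rate $1$.

**Theorem 6.** *Let $\nu$ be odd. Let $h$ be so small that $f$ is injective and $\det(-f')<0$ on $\overline\Omega_h$; for linear $f$, any $h$ will do. If $k$ is $(\delta,h)$-stabilizing, then the active disturbances are dense in $D_\delta$, and in particular $\bar R(k)=1$. If $k$ is also locally Lipschitz, almost every $d\in D_\delta$ is active.*

Here "almost every" refers to Lebesgue measure on the span of $D_\delta$.

*Proof.* Let $E=\mathbb R^n$ in Model (U), and $E=\operatorname{span}\{A^{-1}b\}$ in Model (M). For $d\in D_\delta$ and $\theta\in[0,1]$, all zeros of $F_\theta\triangleq f+\theta Gk+d$ lie in $E$.

Suppose that $d$ is not active. Every zero of $F_1$ in $\Omega_h$ then satisfies $k=0$ and $f=-d$. By Lemma 5 and injectivity there is exactly one, say $x_d$. We claim that
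$$
k|_E\text{ does not have derivative zero at }x_d.\tag{3}
$$
Otherwise $k(x)=o(\|x-x_d\|)$ on $E$, whereas $\|f(x)+d\|\ge c\|x-x_d\|$ near $x_d$. So on a small closed ball around $x_d$, this point is the only zero of every $F_\theta$. Excision and homotopy give
$$
1=\deg(-F_1,\Omega_h)=\operatorname{sgn}\det(-f'(x_d))=-1,
$$
a contradiction. This proves (3).

If the active disturbances were not dense, some nonempty set $O\subset D_\delta$, open in the span of $D_\delta$, would contain none. The set $\{x\in E\cap\Omega_h:-f(x)\in O\}$ is then nonempty and open in $E$. It consists of points $x_d$, so $k$ vanishes on it. This contradicts (3).

If $k$ is locally Lipschitz, (3) confines the points $x_d$ to a null subset of $E$. Its image under the $C^1$ map $-f$ is null in the span of $D_\delta$, and contains every inactive $d$. ∎

### B. The Cost of Finite Gain

The second bound does not depend on parity. A disturbance can force a minimum impulse in every time window, and a Lipschitz feedback needs time of order $(\log L)/L$ to build that impulse from zero.

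**Theorem 7.** *Suppose that $A$ is not Hurwitz. For every $\Gamma>0$ there are $c,\delta_0,L_0>0$ such that*
$$
\rho(\delta,\Gamma\delta,L)\ge c\Big(\delta+\frac{\log L}{L}\Big)\qquad(\delta\le\delta_0,\ L\ge L_0).
$$

*Proof.* There are $\beta\in D_1$ and a unit vector $p$ with $\int_0^\infty|p^\top e^{At}\beta|\,dt=\infty$. Otherwise $e^{At}A^i\beta$ would be integrable for all $\beta\in D_1$ and $i\ge0$. The vectors $A^i\beta$ span $\mathbb R^n$ in both models, so $A$ would be Hurwitz. Choose $T_1$ with
$$
\int_0^{T_1}|p^\top e^{At}\beta|\,dt=3\Gamma .
$$

Let $h=\Gamma\delta$, and let $k$ be $(\delta,h)$-stabilizing and $L$-Lipschitz. Start at $x(0)=0$. On the windows $[t_j,t_{j+1})$, where $t_j=jT_1$, define recursively
$$
d(t)=\pm\,\delta\beta\operatorname{sgn}\big(p^\top e^{A(t_{j+1}-t)}\beta\big).
$$
The sign is that of $p^\top e^{AT_1}x(t_j)$, and is $+$ if this number is zero.

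For large $j$ we have $\|x\|<h$ throughout the window, and
$$
x(t_{j+1})=e^{AT_1}x(t_j)+\int_{t_j}^{t_{j+1}}e^{A(t_{j+1}-t)}\big[d+(f(x)-Ax)+G(x)u\big]dt .
$$
Apply $p^\top$. The initial state and the disturbance together contribute at least $3h$ in absolute value. The term $f(x)-Ax=o(h)$ contributes at most $h$ if $\delta_0$ is small, and the left side has absolute value below $h$. So the control contributes at least $h$. With $v\triangleq\|u\|/\delta$, this gives
$$
\int_{t_j}^{t_{j+1}}v\,dt\ge c_1,\tag{4}
$$
where $c_1>0$ depends only on the plant and $\Gamma$.

Let $\theta_j$ be the time in the window during which $u\ne0$. Since $\|u\|\le\sqrt m$, (4) gives $\theta_j\ge c_1\delta/\sqrt m$.

On the window we also have $\|\dot x\|\le C_1\delta(1+v)$, and hence
$$
\Big|\frac{d}{dt}\log(1+v)\Big|\le C_1L .
$$
Let $L^{-1/2}<T_1$, and suppose that $\theta_j<L^{-1/2}$. Then $v$ has a zero in the window, and by (4) its maximum there is at least $c_1\sqrt L$. The control is nonzero between a maximum point and the nearest zero in the window. Therefore
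$$
\theta_j\ge\frac{\log(1+c_1\sqrt L)}{C_1L}.
$$
Whether or not $\theta_j<L^{-1/2}$, it follows that $\theta_j\ge c(\log L)/L$ for large $L$. Averaging the two bounds on $\theta_j$ and summing over the windows proves the theorem. ∎

## V. Solution to the Static Hands-Off Control Problem

### A. Serrated Dead Zones

With an ordinary dead zone $\{\sigma(x)\le0\}$, the state may creep along the boundary while a small control stays on. To prevent this, we look for a function $\tau(x)$ that increases near the boundary whether the control is on or off. We then cut steep teeth into the boundary, replacing $\sigma$ by $\sigma-\langle\tau/\varepsilon\rangle$. The state must cross each tooth that it enters, and the control only speeds up the crossing.

In the next lemma, $g$ stands for the magnitude of the rescaled control.

**Lemma 8 (Serration).** *Let $0<a\le1\le K$, $\varepsilon=a/(2K)$, $M>0$ and $\ell\ge2$. On $[t_0,\infty)$, let $\sigma,\tau$ be locally Lipschitz and $g\ge0$ continuous. Put $\phi\triangleq\sigma-\langle\tau/\varepsilon\rangle$, and assume:*

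1. *$\sigma\le K$, $|\dot\sigma|\le K(1+g)$ and $|\dot\tau|\le K(1+g)$;*
2. *$\dot\tau\ge a(1+g)$ wherever $\sigma>-1$;*
3. *$g\ge\min\{M,\ell\phi\}$;*
4. *$\limsup_{T\to\infty}T^{-1}\int_{t_0}^Tg\,dt\le K$.*

*Then, with $C$ depending only on $a$ and $K$,*
$$
\limsup_{T\to\infty}\frac1T\,m_L\{t\in[t_0,T]:\phi(t)\ge0\}\le C\Big(\frac1M+\frac{\log\ell}{\ell}\Big).
$$

*Proof.* Cut $[t_0,\infty)$ into consecutive intervals $I$ with $\int_I(1+g)\,dt=\varepsilon/(4K)$. By assumption 4, at most $(4K(1+K)/\varepsilon+o(1))T$ of them meet $[t_0,T]$. On each, $\sigma$ varies by less than $1$ and $\tau/\varepsilon$ by at most $1/4$.

Suppose that $\phi\ge0$ somewhere in $I$. Then $\sigma\ge0$ at that point, so $\sigma>-1$ on all of $I$. Hence $\dot\tau/\varepsilon\ge2K(1+g)$ on $I$, and $\tau/\varepsilon$ meets $\frac12\mathbb Z$ at most once. This splits $I$ into at most two subintervals. On each, the derivative of $\langle\tau/\varepsilon\rangle$ is $\pm\dot\tau/\varepsilon$ with a fixed sign, so $\phi$ is monotone and $|\dot\phi|\ge K(1+g)\ge1+g$.

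Since $\phi\le K$, assumption 3 bounds the time with $\phi\ge0$ in such a subinterval by
$$
\int_0^K\frac{d\phi}{1+\min\{M,\ell\phi\}}\le\frac KM+\frac{\log(1+K\ell)}{\ell}.
$$
Summing over the subintervals gives the result. ∎

### B. Choice of the Control Direction

For $\tau$ to exist, the control must never push directly against the drift. The next lemma supplies a stabilizing direction with this property, and it is the only step of the construction that uses parity. The decomposition and the unit-vector control in it are familiar from sliding-mode design [17].

**Lemma 9.** *Let $\nu$ be even, and let $B$ have full column rank $m\ge1$. There are $S\in\mathbb R^{m\times n}$, $N\in\mathbb R^{m\times m}$ with $\|N\|=1$, a norm $W$ on $\mathbb R^n$, and $a_0,K_0>0$ with the following properties.*

1. *$H\triangleq-SA^{-1}BN$ has no eigenvalue in $(-\infty,0]$.*
2. *Let $y(t)$ be locally Lipschitz, let $s=Sy$, and suppose that*
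$$
\dot y=Ay-g\,BN\frac{s}{\|s\|}+e,\tag{5}
$$
*where $g\ge0$, and both $g$ and the middle term vanish when $s=0$. Then*
$$
\frac{d}{dt}W(y)\le-a_0(\|y\|+g)+K_0(\|s\|+\|e\|).\tag{6}
$$

*Proof.* By stabilizability there is $P>0$ with $A^\top P+PA-PBB^\top P=-I$. Put $S=(B^\top PB)^{-1}B^\top P$. Then $SB=I$, and
$$
z^\top PB=0,\qquad z^\top PAz=-\tfrac12\|z\|^2\qquad(z\in\ker S).\tag{7}
$$

Let $H_0=-SA^{-1}B$. If $H_0w=0$, then $z=A^{-1}Bw$ lies in $\ker S$. By (7), $-\frac12\|z\|^2=z^\top PBw=0$, so $w=0$. Thus $H_0$ is nonsingular.

For large $\gamma$, the Riccati equation shows that $P$ is a Lyapunov matrix for $A-\gamma BS$. Therefore
$$
0<\det(\gamma BS-A)=\det(-A)\det(I+\gamma H_0).
$$
Since $\nu$ is even, letting $\gamma\to\infty$ gives $\det H_0>0$.

Write $\mathbb R^m=X_1\oplus X_2$, where $X_1$ is the spectral subspace of $H_0$ for its negative real eigenvalues and $X_2$ is that for the others. As $\det H_0>0$, the dimension of $X_1$ is even. For each $\vartheta>0$, a rescaled Jordan basis of $X_1$ represents $H_0$ as $-\Delta+\Delta'$, where $\Delta$ is a fixed positive diagonal matrix and $\|\Delta'\|\le\vartheta$. Let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Define $N=J+\vartheta I$ on $X_1$ in this basis, and $N=I$ on $X_2$.

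The $2\times2$ blocks of $-\Delta J$ have zero trace and positive determinant, so $-\Delta J$ has no real eigenvalue. For small $\vartheta$ the same holds for $(-\Delta+\Delta')(J+\vartheta I)$. Fix such a $\vartheta$, and divide $N$ by its norm. This proves property 1.

All eigenvalues of $N$ have positive real part, so there is $Q>0$ with $N^\top Q+QN=2I$. Put $z=y-Bs\in\ker S$. From (5),
$$
\dot z=(I-BS)(Az+ABs+e),\qquad \dot s=S(Ay+e)-gN\frac s{\|s\|}.
$$
Let $U=(z^\top Pz)^{1/2}$ and $Z=(s^\top Qs)^{1/2}$. Using (7) and $s^\top QNs=\|s\|^2$, we obtain constants $c_2,C_2>0$ with
$$
\dot U\le-c_2\|z\|+C_2(\|s\|+\|e\|),\qquad
\dot Z\le-c_2g+C_2(\|z\|+\|s\|+\|e\|).
$$
These inequalities also hold on the zero sets of $U$ and $Z$, respectively, because there the derivative vanishes almost everywhere and the right side is nonnegative. Since $\|y\|\le\|z\|+\|B\|\|s\|$, the norm $W=U+\frac{c_2}{2C_2}Z$ satisfies (6). ∎

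### C. The Feedback Law

**Theorem 10.** *Consider Model (U) with $\nu$ even. There are $\Gamma_0,h_0,L_0,C>0$, depending only on the plant, with the following property. For $\delta\le h_0/\Gamma_0$ and $L\ge L_0$, there is an $L$-Lipschitz feedback $k$ that, for every $h\in[\Gamma_0\delta,h_0]$, is $(\delta,h)$-stabilizing and satisfies*
$$
\bar R(k)\le C\Big(\delta+\frac{\log L}{L}\Big).
$$

*Proof.* If $A$ is Hurwitz, take $k=0$. Otherwise $B\ne0$. By setting redundant inputs to zero, we may assume that $B$ has full column rank. Apply Lemma 9.

*Construction.* For a unit vector $s$, the vector $Hs$ is neither zero nor a negative multiple of $s$. Hence $s+Hs/\|Hs\|$ has positive inner product with both $s$ and $Hs$. By compactness of the sphere and rescaling, there are finitely many vectors $\xi_j$ with
$$
\max_j\min\{\xi_j^\top s,\ \xi_j^\top Hs\}\ge\|s\|\qquad(s\in\mathbb R^m).\tag{8}
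$$
Let $\eta,\varepsilon,\ell>0$ be parameters, to be fixed below. Put $M=\eta/\delta$, $y=Mx$ and $s=Sy$, and define
$$
\sigma_j=\min\{\xi_j^\top s,\ \xi_j^\top Hs\}-2,\qquad
\tau_j=\xi_j^\top SA^{-1}y,\qquad
\phi_j=\sigma_j-\langle\tau_j/\varepsilon\rangle,
$$
$$
g=\min\big\{M,\ \ell\max\{0,\max_j\phi_j\}\big\},\qquad
k(x)=-\frac gM\,N\frac s{\|s\|}.\tag{9}
$$
Near $s=0$ we have $g=0$, and we set $k=0$ there. Clearly $\|k\|\le1$. By (8),
$$
\min\{M,\ell(\|s\|-3)\}\le g\le C\ell\|s\|.\tag{10}
$$
The function $g$ is $C(1+1/\varepsilon)\ell$-Lipschitz in $y$, and
$$
\Big\|\frac{s}{\|s\|}-\frac{s'}{\|s'\|}\Big\|\le\frac{2\|s-s'\|}{\|s\|}.
$$
With the upper bound in (10), this shows that $k$ is $C_\varepsilon\ell$-Lipschitz in $x$, where $C_\varepsilon$ does not depend on $M$ or $\ell$.

*Stability.* The closed loop has the form (5), with
$$
e=M\big[f(x)-Ax+(G(x)-B)u+d\big].
$$
For each $\eta$ there is $h_1>0$ such that
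$$
\|e\|\le\eta(1+\|y\|+g)\qquad\text{whenever }\|x\|\le h_1.\tag{11}
$$
Put $\Lambda=4K_0/a_0$. We require
$$
\eta\le\min\Big\{1,\frac{a_0}{2K_0}\Big\},\qquad \ell\ge\max\{2,\Lambda\},\qquad h_1\le\frac1{\Lambda\|S\|}.
$$
If $\|x\|\le h_1$, then $\Lambda\|s\|\le M$, so (10) gives $g\ge\Lambda(\|s\|-3)$. Equivalently, $K_0\|s\|\le3K_0+a_0g/4$. From (6) and (11),
$$
\frac d{dt}W(y)\le-\frac{a_0}4(\|y\|+g)+4K_0.\tag{12}
$$
Since $W$ is a norm, there are $Y\ge1$ and $\lambda>0$, *independent of $\eta,\varepsilon,\ell,\delta$*, such that
$$
\|x(t)\|\le Y\big(e^{-\lambda t}\|x(0)\|+\delta/\eta\big)\tag{13}
$$
for as long as $\|x\|\le h_1$.

Set $h_0=h_1/(2Y)$ and $\Gamma_0=3Y/\eta$. If $\|x(0)\|\le h_0$ and $\Gamma_0\delta\le h_0$, the right side of (13) is at most $h_1/2+h_0/3<h_1$. So (12) and (13) hold for all time. After a time $T$ common to all these solutions, $\|y\|\le2Y$ and hence $\|x\|<\Gamma_0\delta$. Thus $k$ is $(\delta,h)$-stabilizing for every $h\in[\Gamma_0\delta,h_0]$.

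*Sparsity.* We apply Lemma 8 to $\sigma_j,\tau_j,g$ on $[T,\infty)$. There $\|y\|\le2Y$ and $\|\dot y\|\le C(1+g)$. Integrating (12) bounds the long-run average of $g$ by $16K_0/a_0$. So assumptions 1 and 4 hold with some $K\ge1$ independent of $\eta,\varepsilon,\ell,\delta$. Assumption 3 follows from (9).

For assumption 2, equation (5) gives
$$
\dot\tau_j=\xi_j^\top s+g\,\frac{\xi_j^\top Hs}{\|s\|}+\xi_j^\top SA^{-1}e .
$$
If $\sigma_j>-1$, both $\xi_j^\top s$ and $\xi_j^\top Hs$ exceed $1$. Then, by (11),
$$
\dot\tau_j\ge1+\frac g{2Y\|S\|}-C\eta(1+2Y)(1+g).
$$
Put $a=\frac12\min\{1,1/(2Y\|S\|)\}$. Fix $\eta$ so small that it meets the earlier requirement and $C\eta(1+2Y)\le a$. Assumption 2 then holds, and $h_1,h_0,\Gamma_0$ can now be fixed.

Finally, take $\varepsilon=a/(2K)$ and $\ell=L/C_\varepsilon$. This meets the requirement on $\ell$ once $L_0$ is large. The control vanishes unless some $\phi_j\ge0$. Summing Lemma 8 over $j$ gives $R_\infty(u)\le C(\delta/\eta+(\log\ell)/\ell)$, as required. ∎

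### D. The Odd-Number Law

Theorems 6, 7 and 10 together give the main result.

**Corollary 11.** *Consider Model (U) with $A$ not Hurwitz, and fix a sufficiently large $\Gamma$. For all sufficiently small $\delta$ and sufficiently large $L$:*

1. *if $\nu$ is odd, then $\rho(\delta,\Gamma\delta,L)=1$;*
2. *if $\nu$ is even, then*
$$
c\Big(\delta+\frac{\log L}L\Big)\le\rho(\delta,\Gamma\delta,L)\le C\Big(\delta+\frac{\log L}L\Big).
$$

*The constants and thresholds depend only on the plant and $\Gamma$.*

In the odd case, the unstable controller pole of [14] restores the even-case guarantee.

**Corollary 12.** *Consider Model (U) with $\nu$ odd, and let $\mu>0$ not be an eigenvalue of $A$. There are $\Gamma_0,h_0,L_0,C>0$ such that, for $\delta\le h_0/\Gamma_0$ and $L\ge L_0$, some first-order controller*
$$
\dot\zeta=\mu\zeta+u_1,\qquad u=k(x,\zeta),
$$
*with $L$-Lipschitz $k$ has the following property. Every solution with $\|(x(0),\zeta(0))\|\le h_0$ eventually satisfies $\|(x,\zeta)\|<\Gamma_0\delta$, and has $R_\infty(u)\le C(\delta+(\log L)/L)$.*

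*Proof.* Regard $\zeta$ as part of the plant. The new state matrix $\operatorname{diag}(A,\mu)$ is nonsingular and has $\nu+1$ eigenvalues with positive real part. Its left eigenvectors are those of $A$, extended by zero, and the multiples of $(0,1)$. The Hautus test therefore gives stabilizability, and Theorem 10 applies. ∎

**Remark 13 (Comparison with the self-triggered guarantee).** The stability theorem of [1, Sec. VI-C] certifies a rate $r$ under the condition $\alpha(\gamma)\le rT_0$. Here $T_0$ is the first horizon, $\gamma$ is the certified bound on the sampled state, and $\alpha(\gamma)$ bounds the minimum time to the origin from the ball of radius $\gamma$. For non-Hurwitz $A$, the formula for $\gamma$ gives $\gamma\ge\delta T_0$.

A state $\xi$ orthogonal to $b,\dots,A^{n-2}b$ satisfies $\xi^\top e^{-At}b=O(\|\xi\|t^{n-1})$. Hence $\alpha(\gamma)\ge c\gamma^{1/n}$ for small $\gamma$. With $\gamma\le\Gamma\delta$, the condition forces
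$$
r\ge c\,\delta\gamma^{1/n-1}\ge c\,\Gamma^{1/n-1}\delta^{1/n}.
$$
This concerns the certified rate, which may exceed the algorithm's actual rate. For even $\nu$, Theorem 10 with $L=\delta^{-1}\log(1/\delta)$ certifies the rate $O(\delta)$, on a neighborhood of the origin that does not depend on $\delta$.

## VI. The Exact Limit on Accuracy

Corollary 11 takes $\Gamma$ large. In Model (M), ordinary high-gain feedback achieves every $\Gamma>0$ when $\delta$ is small. Hands-off feedback cannot, and its limit can be found exactly.

**Theorem 14.** *Consider Model (M), and put $\Gamma^*\triangleq\|A^{-1}b\|$.*

1. *If $\Gamma\le\Gamma^*$ or $\nu$ is odd, then for every $\delta>0$, every $(\delta,\Gamma\delta)$-stabilizing feedback has $\bar R(k)=1$.*
2. *If $\Gamma>\Gamma^*$ and $\nu$ is even, there are $\delta_0,L_0,C>0$, depending on the plant and $\Gamma$, such that*
$$
\rho(\delta,\Gamma\delta,L)\le C\Big(\delta+\frac{\log L}L\Big)\qquad(\delta\le\delta_0,\ L\ge L_0).
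$$
*This order is optimal if $A$ is not Hurwitz.*

*Proof.* The odd case is Theorem 6. Let $\Gamma\le\Gamma^*$. By Lemma 5, the disturbance $d=\delta b$ produces an equilibrium $\bar x$ with $\|\bar x\|<\Gamma\delta$. If $k(\bar x)=0$, then $\bar x=-\delta A^{-1}b$, whose norm is $\Gamma^*\delta\ge\Gamma\delta$. So $k(\bar x)\ne0$, which proves statement 1.

In statement 2, optimality is Theorem 7. For the upper bound, put $y=x/\delta$, $v=u/\delta$ and $M=1/\delta$. Then $\dot y=Ay+b(v+w)$ with $|w|\le1$.

*Choice of output.* Let $\chi$ be the characteristic polynomial of $A$, so $\chi(0)=\det(-A)>0$. Write $\partial=d/dt$. The controllable canonical form provides a linear function $q$ of the state and a basis $\beta_0,\dots,\beta_{n-1}$ such that, along all solutions,
$$
y=\sum_{i=0}^{n-1}(\partial^iq)\,\beta_i,\qquad \chi(\partial)q=\chi(0)(v+w).
$$
The equilibrium for $v+w=1$ shows that $\beta_0=-A^{-1}b$. For $\mu>0$, define the scalar output $s=Sy\triangleq(1+\partial/\mu)^{n-1}q$. Then
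$$
Sb=\chi(0)\mu^{1-n}>0,\qquad SA^{-1}b=-S\beta_0=-1.\tag{14}
$$

The stable filter from $s$ to $\partial^iq$ is a product of $i$ factors $\partial/(1+\partial/\mu)$ and $n-1-i$ factors $1/(1+\partial/\mu)$. Their peak-to-peak gains are $2\mu$ and $1$, respectively. Hence, for some $C_1\ge1$ and $\lambda>0$ depending on $\mu$, every solution satisfies
$$
\|y(t)\|\le C_1e^{-\lambda(t-t_0)}\|y(t_0)\|+\Gamma_\mu\sup_{[t_0,t]}|s|,\qquad
\Gamma_\mu\triangleq\sum_{i=0}^{n-1}(2\mu)^i\|\beta_i\|.\tag{15}
$$
As $\mu\to0$, we have $\Gamma_\mu\to\Gamma^*$. Fix $\mu>0$ and $\theta\in(0,1]$ with $(1+4\theta)\Gamma_\mu<\Gamma$.

*Feedback.* Define
$$
\sigma_\pm=\frac{\pm s-1}\theta-2,\qquad\tau_\pm=\pm SA^{-1}y,\qquad\phi_\pm=\sigma_\pm-\langle\tau_\pm/\varepsilon\rangle,
$$
$$
g=\min\{M,\ \ell\max\{0,\phi_+,\phi_-\}\},\qquad v=-g\operatorname{sgn}s.\tag{16}
$$
Then $g=0$ for $|s|\le1+2\theta$, and $g\ge\min\{M,\ell\}$ for $|s|\ge1+4\theta$. The feedback $u=\delta v$ is bounded by $1$ and is $C_\varepsilon\ell$-Lipschitz in $x$.

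*Stability.* Put $s_0=\max\{\Gamma\|S\|,1+4\theta\}$ and $Y=C_1\Gamma+\Gamma_\mu s_0+1$. Let $\|y(0)\|\le\Gamma$. While $\|y\|\le Y$,
$$
\frac d{dt}\max\{|s|,1\}\le\|SA\|Y+Sb\,(1-g).\tag{17}
$$
If $M$ and $\ell$ are large enough, the right side is at most $-1$ whenever $|s|\ge1+4\theta$. Thus $|s(t)|\le\max\{s_0-t,1+4\theta\}$, and (15) gives $\|y\|\le Y-1$. These bounds therefore persist for all time. Applying (15) with $t_0=s_0$ shows that $\|y\|<\Gamma$ after a time common to all solutions.

*Sparsity.* Since $\|y\|\le Y$, we have $\|\dot y\|\le C(1+g)$. Integrating (17) bounds the long-run average of $g$. So assumptions 1 and 4 of Lemma 8 hold for both signs, with $K$ independent of $\varepsilon,\ell,M$. Assumption 3 follows from (16).

If $\sigma_+>-1$, then $s>1+\theta$, and (14) gives
$$
\dot\tau_+=s+g-w\ge\theta(1+g).
$$
The other sign is symmetric. Lemma 8, with $a=\theta$, $\varepsilon=\theta/(2K)$ and $\ell=L/C_\varepsilon$, completes the proof. ∎

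**Remark 15 (What a timer provides).** For linear plants, a timer removes the parity condition, the logarithm and the threshold. Let $A+B\bar K$ be Hurwitz. Apply $u=\bar Kx/r$ during the first fraction $r$ of each period $T_1$, and $u=0$ otherwise. Uniformly in $r\in(0,1]$, one period maps $x$ to
$$
x+T_1(A+B\bar K)x+\int d\,dt+O\big(T_1^2(\|x\|+\delta)\big).
$$
The same expansion holds for the stable loop $u=\bar Kx$. For small $T_1$, the two trajectories therefore differ by $O(T_1(\|x(0)\|+\delta))$ for all time. The bounds on amplitude and gain require only $r\ge C(\delta+1/L)$ when $\|x(0)\|\le\Gamma\delta$. So this rate suffices to approach the accuracy of any fixed stabilizing linear feedback.

## VII. Examples

First, consider the plant
$$
\dot x_1=x_2,\qquad\dot x_2=-2x_1+3x_2+u+w,\qquad|w|\le\delta .
$$
Its poles are $1$ and $2$, and $\Gamma^*=1/2$. In the proof of Theorem 14 we have $q=2y_1$ and $\Gamma_\mu=\frac12+\mu$. For $\Gamma=1$ we may take $\mu=1/4$ and $\theta=1/16$, since $(1+4\theta)\Gamma_\mu=15/16$. Then $s=2y_1+8y_2$ and $\tau_+=11y_1-y_2$, and (16) becomes
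$$
u=-\operatorname{sgn}(x_1+4x_2)\min\Big\{1,\ \ell\max\Big\{0,\ 32|x_1+4x_2|-18\delta-\delta\Big\langle\frac{11x_1-x_2}{\varepsilon\delta}\Big\rangle\Big\}\Big\}.
$$
For a suitable fixed $\varepsilon$, small $\delta$ and large $\ell$, this law is $(\delta,\delta)$-stabilizing, with rate $O(\delta+(\log\ell)/\ell)$. If accuracy $\delta/2$ is demanded, the optimal rate becomes $1$. It also becomes $1$, at every accuracy, if the pole at $1$ is moved to the stable location $-1$.

Next, consider a planar chain of $j$ inverted links with a torque at each joint. Its linearization at the upright position is $\mathcal M\ddot\varphi=\mathcal K\varphi+\mathcal Bu$, with $\mathcal M,\mathcal K$ positive definite and $\mathcal B$ invertible. The poles are $\pm\sqrt{\lambda_i}$, where $\lambda_i>0$ are the eigenvalues of $\mathcal M^{-1}\mathcal K$. Hence $\nu=j$. By Corollary 11, for small disturbances the nonlinear chain admits static hands-off balancing exactly when the number of links is even. The same holds with fewer torques, provided that the linearization remains stabilizable.

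Finally, consider the two uncoupled plants $\dot x_i=x_i+u_i+d_i$, $i=1,2$. Every continuous static stabilizer of either plant alone has worst-case rate $1$. Together they have $\nu=2$, and the coupled law (9) keeps both inputs off except for a fraction $O(\delta+(\log L)/L)$ of the time.

## VIII. Conclusion

For plants with a nonsingular, stabilizable, non-Hurwitz linearization, continuous static feedback can provide local practical stability with a small worst-case sparsity rate exactly when the number of open right half-plane poles is even. At accuracy $\Gamma\delta$, with $\Gamma$ fixed and large, the optimal rate is then of order $\delta+(\log L)/L$. For reachable single-input linear plants with matched disturbances, this holds precisely for $\Gamma>\|A^{-1}b\|$.

Two questions remain open. One is the dependence of the constants on $\Gamma$, and in particular whether the logarithm survives when $h/\delta\to\infty$. The other is the exact accuracy threshold for several inputs or unmatched disturbances.
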